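# A Short Proof of Superlinear Convergence for Conic Model Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**A Short Proof of Superlinear Convergence for Conic Model Interpolation.** Sheng's three conic variants of the BFGS method, run without line search, converge locally and Q-superlinearly to a minimizer at which the Hessian is positive definite and Lipschitz continuous. This paper gives a short, self-contained proof of that theorem. In a suitable basis the update overwrites only one row and one column of the matrix. Comparing the old column with the new one bounds the sum of the squared error ratios, which gives the linear and the superlinear rate at once. No bounded deterioration lemma, determinant or Dennis–Moré criterion is used.

*AMS Subject Classifications:* 65K05, 90C53

*Key words:* Conic model, BFGS update, local convergence, superlinear convergence, unconstrained optimization.

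**Ein kurzer Beweis der superlinearen Konvergenz bei konischer Interpolation.** Die drei konischen BFGS-Varianten von Sheng konvergieren ohne Schrittweitensuche lokal Q-superlinear gegen eine Minimalstelle, an der die Hesse-Matrix positiv definit und Lipschitz-stetig ist. Dafür wird ein kurzer, vollständiger Beweis gegeben. In einer geeigneten Basis ändert die Aufdatierung nur eine Zeile und eine Spalte. Der Vergleich der alten mit der neuen Spalte liefert zugleich die lineare und die superlineare Konvergenz.

## 1. Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x),\qquad f:\mathbb R^n\to\mathbb R, \tag{1.1}$$

near a local minimizer $x^*$ at which $f''$ is Lipschitz continuous and $A=f''(x^*)$ is positive definite. From the conic model of Davidon [4], Sheng [11] derived three iterations of the form

$$x_{k+1}=x_k-\lambda_k\theta_kH_kf'(x_k). \tag{1.2}$$

Here $\lambda_k$ comes from a line search, the factor $\theta_k$ is predicted by the model, and $H_k$ is corrected by a BFGS formula that also uses function values. The main theorem of [11] (Theorems 4.4 and 4.6 there) concerns $\lambda_k\equiv1$. If $(x_0,H_0)$ is close enough to $(x^*,A^{-1})$, then the errors contract by any prescribed factor $r\in(0,1)$, the matrices $H_k$ and $H_k^{-1}$ stay bounded, and the convergence is Q-superlinear.

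Sheng's proof imports the bounded deterioration estimate of Broyden, Dennis and Moré [2] and a superlinear convergence theorem of Dennis and Moré [6]. The underlying Frobenius norm argument is presented compactly by Kelley [8, Section 4.1] and made quantitative by Jin and Mokhtari [7]. It has four stages:

1. The update is compared with the one that exact quadratic data would give, and the difference is estimated.
2. Linear convergence is proved by an induction in which these differences are summed.
3. A refined estimate is summed to show that the matrix error tends to zero along the steps.
4. The criterion of [5], or a quantitative form of it, gives the superlinear rate.

Byrd and Nocedal [3] and Rodomanov and Nesterov [10] work instead with traces and logarithms of determinants. On that route, too, linear convergence or summability of the errors has to be established separately.

Our idea is to use two exact properties of the update in place of the comparison in stage 1. In an orthonormal basis beginning with the direction of the step, only the first row and column of the matrix error change. By the secant equation, the new first column is small. Since the old first column controls the next error ratio, the square of that ratio can be charged to the decrease of a single nonnegative quantity. One telescoping sum then replaces stages 2–4.

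Several ingredients are known. The weighted Frobenius norm comes from [2]. Lemma 3.1 below extends the usual projection inequality (see [7, Lemma 3.3]), which is the case where the new column vanishes. The invariance of the remaining block is immediate from the product form of the BFGS formula, and is used for exact quadratic data by Kumada, Marumo and Takeda [9, Lemma 3]. They also add a multiple of the current error to a matrix potential, after first proving linear convergence. Square-summable secant errors occur in the trace–determinant analysis of An [1]. What is offered here is the use of the unchanged block with inexact data, and the one-stage proof that results.

Section 2 recalls the algorithms, Section 3 contains the proof, and Section 4 comments on its scope.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|E\|_A=\|A^{1/2}EA^{1/2}\|_F$. A bar marks a quantity at the next iterate.

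## 2. Hybrid Algorithms

Algorithms I, II and III below are Algorithms 3.1, 3.2 and 3.3 of [11] with $\lambda\equiv1$. Fix $T>0$ and $0<\rho_1<1<\rho_2$. One iteration takes $(x,H,\theta)$, with $H$ symmetric, to $(\bar x,\bar H,\bar\theta)$.

(1) *Step.* With $g=f'(x)$, put

$$s=-\theta Hg,\qquad \bar x=x+s, \tag{2.1}$$

and let $\bar g=f'(\bar x)$, $y=\bar g-g$, $D=f(x)-f(\bar x)$, $p=\bar g^Ts$.

(2) *Parameters.* Put

$$\alpha=\frac{2(D+p)+\zeta p^2}{s^Ty}, \tag{2.2}$$

where $\zeta=1$ in I and II, and $\zeta=0$ in III. (The latter choice of $\alpha$ appears earlier in Yuan [12].) If $\alpha\notin[\rho_1,\rho_2]$, reset $\alpha=1$ and take $t=0$. Otherwise let $b=2D+p$, $R=\sqrt{b^2+2Dp^2}$ and

$$t=\begin{cases}p/(R+b)&\text{in I, if }p\le0,\\ -p/(R-b)&\text{in I, if }p>0,\\ p^2/\big((R+b)\,g^Ts\big)&\text{in II},\\ 0&\text{in III}.\end{cases}$$

A value $t<-T$ is replaced by $-T$.

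(3) *Update.* With $a=t\bar g$ in I, $a=tg$ in II and $a=0$ in III, put

$$\bar H=H-\frac{sy^TH+Hys^T}{s^Ty}+\left(\frac{y^THy}{s^Ty}+\frac1\alpha\right)\frac{ss^T}{s^Ty},\qquad \bar\theta=\frac1{1-a^T\bar H\bar g}. \tag{2.3}$$

The initial factor is $\theta_0=1$ or $\theta_0=1/(1+\|f'(x_0)\|)$. We allow any $\theta_0$ near $1$, as the proof in [11] does. Stopping tolerances are disregarded. If some $x_k$ equals $x^*$, the iteration ends, and all statements refer to the steps actually taken.

**Remark 2.1.** If $D>0$ and $g^Ts<0$, then $t$ is well defined and $-T\le t\le0$. Indeed, $R>|b|$ when $p\ne0$, and $R+b=4D>0$ when $p=0$.

**Remark 2.2.** The matrix $\bar H$ is symmetric, and

$$\bar H(\alpha y)=s,\qquad v^T\bar Hw=v^THw\quad\text{for all }v,w\perp s. \tag{2.4}$$

The first identity follows on multiplying (2.3) by $y$. The second holds because each term of $\bar H-H$ begins with $s$ or ends with $s^T$.

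## 3. Local Convergence Analysis

The following hypothesis is implied by the one in [11], where $f''$ is Lipschitz continuous on a whole neighborhood.

**Basic Assumption:** $f$ is twice continuously differentiable near $x^*$, $f'(x^*)=0$, $A=f''(x^*)$ is positive definite, and $\|f''(x)-A\|\le K\|x-x^*\|$ for all $x$ near $x^*$.

Take $A^{1/2}(x-x^*)$ as the new variable and replace $H$ by $A^{1/2}HA^{1/2}$. Steps are then multiplied by $A^{1/2}$ and gradients by $A^{-1/2}$. The scalars $D,p,\alpha,t,\theta$ are unchanged, formulas (2.1)–(2.3) keep their form, and $\|H-A^{-1}\|_A$ becomes $\|H-I\|_F$. Until Theorem 3.3 we may therefore assume, with a new constant $K$, that

$$x^*=0,\qquad A=I.$$

For small $\sigma$ we have $\|f''-I\|\le K\sigma$ on the ball of radius $\sigma$ about $0$. Taylor's theorem gives, for $v,w$ in this ball,

$$\|f'(w)-f'(v)-(w-v)\|\le K\sigma\|w-v\|, \tag{3.1}$$

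$$\Big|\,2\big[f(w)-f(v)-f'(v)^T(w-v)\big]-\|w-v\|^2\Big|\le K\sigma\|w-v\|^2. \tag{3.2}$$

**Lemma 3.1.** *Let $u$ be a unit vector, and let $E,\bar E$ be symmetric matrices with $v^T\bar Ew=v^TEw$ for all $v,w\perp u$. Then*

$$\|\bar E\|_F^2+\|Eu\|^2\le\|E\|_F^2+2\|\bar Eu\|^2.$$

*Proof:* In an orthonormal basis beginning with $u$, deleting the first row and column of either matrix leaves the same block $G$. The first columns have norms $\|Eu\|$ and $\|\bar Eu\|$, and so do the first rows. Hence $\|G\|_F^2+\|Eu\|^2\le\|E\|_F^2$ and $\|\bar E\|_F^2\le\|G\|_F^2+2\|\bar Eu\|^2$. ∎

For one iteration we write

$$E=H-I,\qquad d^2=\|E\|_F^2+(\theta-1)^2,\qquad \sigma=\|x\|,\qquad q=\|\bar x\|/\|x\|.$$

**Lemma 3.2.** *Under the Basic Assumption with $x^*=0$ and $A=I$, there are constants $\gamma\in(0,\frac12]$ and $M\ge1$ with the following property. If $0<\sigma\le\gamma$ and $d\le\gamma$, then the iteration is well defined, $q\le\frac12$, $|\bar\theta-1|\le M\sigma^2$, and*

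$$\bar d^{\,2}+\tfrac16q^2\le d^2+M\sigma^2. \tag{3.3}$$

*Proof:* We take $\gamma$ sufficiently small. The constants in $O(\cdot)$ then depend only on $K$ and $T$.

*The old column.* By (3.1), $\|g-x\|\le K\sigma^2$, so $g\neq0$. The number $\theta$ and the eigenvalues of $H$ lie in $[1-\gamma,1+\gamma]$. Thus $s\ne0$, $g^Ts<0$ and $\|H^{-1}\|\,\|s\|\le2\sigma$. Put $u=s/\|s\|$. From (2.1) we have $H^{-1}Es=s+\theta g$, that is,

$$\bar x=H^{-1}Es+(1-\theta)x-\theta(g-x).$$

Therefore $q\le2\|Eu\|+|\theta-1|+2K\sigma$. This gives $q\le(3+2K)\gamma\le\frac12$ and, by the Cauchy–Schwarz inequality,

$$\tfrac16q^2\le\|Eu\|^2+(\theta-1)^2+4K^2\sigma^2. \tag{3.4}$$

*The new column.* Both $x$ and $\bar x$ lie in the ball of radius $\sigma$, so $g$ and $\bar g$ are $O(\sigma)$, and $p^2=O(\sigma^2\|s\|^2)$. Taking $v=\bar x$, $w=x$ in (3.1) and (3.2), we get

$$y=s+O(\sigma\|s\|),\qquad s^Ty=(1+O(\sigma))\|s\|^2,\qquad 2(D+p)=(1+O(\sigma))\|s\|^2.$$

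Hence $s^Ty>0$, and $\alpha=1+O(\sigma)$ whether or not it is reset. Each term of $\bar H$ in (2.3) is then $O(1)$, and the first identity in (2.4) yields

$$\bar Eu=\bar H\,\frac{s-\alpha y}{\|s\|}=O(\sigma).$$

By the second identity in (2.4), Lemma 3.1 applies and gives

$$\|\bar E\|_F^2+\|Eu\|^2\le\|E\|_F^2+O(\sigma^2). \tag{3.5}$$

*The conic factor.* By (3.2) with $v=0$, we have $2D=(1-q^2)\sigma^2+O(\sigma^3)>0$. So $|t|\le T$ by Remark 2.1, and $a^T\bar H\bar g=O(\sigma^2)$. Thus $\bar\theta$ is defined and $\bar\theta-1=O(\sigma^2)$.

Now add (3.4), (3.5) and $(\bar\theta-1)^2=O(\sigma^2)$. The term $\|Eu\|^2$ cancels, and (3.3) remains. ∎

We state the main theorem in the original coordinates.

**Theorem 3.3.** *Suppose that the Basic Assumption holds, and let $r\in(0,1)$. There are $\varepsilon,\delta>0$ such that, if $H_0$ is symmetric and*

$$\|x_0-x^*\|<\varepsilon,\qquad\|H_0-A^{-1}\|_A<\delta,\qquad|\theta_0-1|<\delta,$$

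*then each of Algorithms I–III (with $\lambda\equiv1$) is well defined, and*

$$\sum_{k\ge0}\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}\le r^2. \tag{3.6}$$

*In particular, $\|x_{k+1}-x^*\|\le r\|x_k-x^*\|$ for every $k$, and $x_k\to x^*$ Q-superlinearly. Moreover, the $H_k$ are positive definite, $\|H_k\|$ and $\|H_k^{-1}\|$ are uniformly bounded, and $\theta_k\to1$. The condition on $\theta_0$ holds automatically for the two initial factors of Section 2.*

*Proof:* In the normalized coordinates put

$$W_k=d_k^2+2M\sigma_k^2.$$

Let $\kappa=\|A\|\,\|A^{-1}\|$ be the condition number of the original Hessian. Choose $\varepsilon$ and $\delta$ so that the hypotheses force $W_0\le\min\{\gamma^2,\,r^2/(6\kappa)\}$. Both initial factors of Section 2 tend to $1$ as $x_0\to x^*$, so they are admissible after a further reduction of $\varepsilon$.

If $W_k\le\gamma^2$ and $\sigma_k\ne0$, then Lemma 3.2 applies. Since $2M\sigma_{k+1}^2\le M\sigma_k^2$, inequality (3.3) gives

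$$W_{k+1}+\tfrac16q_k^2\le W_k. \tag{3.7}$$

By induction, every iteration is defined, $W_k\le\gamma^2$ for all $k$, and $\sum_kq_k^2\le6W_0$. The $k$-th error ratio in the original norm is at most $\sqrt\kappa\,q_k$, which proves (3.6). The terms of that series are at most $r^2$ and tend to zero, and these are the two assertions on the rate.

Finally, $d_k\le\frac12$ places the eigenvalues of $A^{1/2}H_kA^{1/2}$ in $[\frac12,\frac32]$, and $|\theta_{k+1}-1|\le M\sigma_k^2\to0$. ∎

Theorem 3.3 contains Theorem 4.4, Corollary 4.5 and Theorem 4.6 of [11]. It also gives an explicit rate, of the type obtained for the classical updates in [7, 10].

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3,*

$$\|x_k-x^*\|\le\left(\frac r{\sqrt k}\right)^k\|x_0-x^*\|,\qquad k\ge1.$$

*Proof:* Apply the inequality of the arithmetic and geometric means to the first $k$ terms of (3.6). ∎

## 4. Final Remarks

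The formula for $\bar H$ enters the proof only through its symmetry, the identities (2.4) and the crude bound $\bar H=O(1)$. The conic parameters enter only through $\alpha=1+O(\sigma)$ and $|t|\le T$. Taking $\alpha=1$ and $t=0$, the same argument therefore proves the local Q-superlinear convergence of the classical BFGS method with unit steps under the Basic Assumption.

Like the theorem of [11], Theorem 3.3 needs $H_0$ close to $A^{-1}$ and says nothing about the line search or the best choice of $[\rho_1,\rho_2]$. The longer trace–determinant arguments [3, 10] for the classical updates also cover initial matrices far from $A^{-1}$, a case not treated here.
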